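# The smallest mean-square uniform deviation of frequency polygon estimation for Gaussian-copula samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** frequency polygon; Gaussian copula; lower bound; exact constant

**Mathematical Subject Classification:** 62G07; 62G20; 60G15

This paper determines how much Gaussian dependence can reduce the mean-square uniform deviation of the frequency polygon $f_n$. Let the density $f$ be Lipschitz, and let the binwidth be $b_n=n^{-\gamma+o(1)}$ with $0<\gamma\le1/3$. Over all samples with a Gaussian copula, without stationarity or mixing, the infimum of $E\sup_x|f_n(x)-Ef_n(x)|^2$ is asymptotic to
$$2\|f\|_\infty\min\Big\{\gamma,\frac{1-\gamma}{4}\Big\}\frac{\log n}{nb_n}.$$
Independent samples give $\gamma$ in place of the minimum. In this range, independence is therefore asymptotically optimal exactly when $\gamma\le1/5$. At $\gamma=1/3$, the best triangular arrays halve the risk.

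## 1. Introduction

Limit theorems for dependent samples usually show that dependence does no harm. One may also ask whether it can help, since suitably correlated observations can fill the bins of a histogram more evenly than independent ones. An answer requires a lower bound valid for a whole class of dependence structures, and an example that attains it.

The frequency polygon was analyzed by Scott [14] for independent samples, by Carbon et al. [1] under strong mixing, and by Lardjane [10] under physical dependence. Recently, Wang, Huang and Shen [16] obtained the uniform rate
$$R_n=\max\{b_n,(\log n/(nb_n))^{1/2}\}$$
in probability. They assume stationarity, polynomial α-mixing, a Lipschitz density, bounded joint densities, a moment condition and a restriction on the binwidth. They single out the binwidths $Cn^{-1/5}$ and $C(\log n/n)^{1/3}$. In their Gaussian ARMA experiments, the averaged error falls when the moving-average parameter rises, and they suggest that the estimator may converge faster than $R_n$. This raises the question of whether any Gaussian correlation structure improves the uniform rate, or at least its constant.

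The closest earlier results are of two kinds. For independent samples, the exact size of the largest bin deviation is classical [7, 15], and the minimax sup-norm constant is known [9]. For functions of a stationary Gaussian process, [5, 6, 8] describe when long memory changes the behavior of kernel estimators. We know of no earlier sharp lower bound for the largest bin deviation that covers all correlation matrices. We use the following model, in which $\Phi$ and $\varphi$ are the standard normal distribution function and density.

**Definition 1.1.** *Let $F$ have density $f$. Let $(Z_1,\dots,Z_n)\sim N(0,\Sigma)$, where $\Sigma=(\rho_{ik})$ is a correlation matrix, possibly singular. The variables $X_i=F^{-1}(\Phi(Z_i))$ are called a Gaussian-copula sample.*

Let $\nu_j$ be the number of observations in $I_j=[(j-1)b_n,jb_n)$, and let $p_j=\int_{I_j}f$. The frequency polygon $f_n$ is the linear interpolant of the values $\nu_j/(nb_n)$ at the bin midpoints. Hence
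$$\sup_{x\in\mathbb R}|f_n(x)-Ef_n(x)|=\frac1{nb_n}\sup_j|\nu_j-np_j|.\tag{1.1}$$
For Lipschitz $f$ and binwidth exponents up to $1/3$, we find the smallest possible mean square of (1.1) to first order. The first binwidth of [16] turns out to be the exact threshold beyond which dependence can help.

Section 2 states the assumptions and results, and Section 3 gives examples. Section 4 contains the lemmas, and Section 5 the proofs of the main results.

Throughout, $b=b_n$ and $N=nb$. The letters $C,c$ denote positive constants, and $A\lessapprox B$ means $A\le n^{o(1)}B$. A quantity is *negligible* if it is $O(n^{-20})$. All these bounds are uniform in $\Sigma$ and in the indices.

## 2. Assumptions and main results

### 2.1. Assumptions

The sample is always as in Definition 1.1, with $f$ fixed.

(B1) $b_n=n^{-\gamma+o(1)}$ for some $0<\gamma\le1/3$.

(B2) $|f(x)-f(y)|\le L_0|x-y|$ for all $x,y\in\mathbb R$.

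(B3) $|\rho_{ik}|\le r$ for all $i\ne k$, where $r\in[0,1)$ does not depend on $n$.

**Remark 2.1.** No moment, stationarity or mixing condition is imposed, and Theorem 2.2 does not use (B3). For Gaussian-copula samples with bounded $f$, the joint density condition (A3) of [16] implies (B3). Indeed, a uniform bound on densities passes to weak limits, whereas the laws with $\rho=\pm1$ are singular.

### 2.2. Main results

Define the normalized risk
$$\mathcal E_n(\Sigma)=\frac{nb_n}{2\|f\|_\infty\log n}\,E\sup_{x\in\mathbb R}|f_n(x)-Ef_n(x)|^2.$$

**Theorem 2.2.** *Under (B1) and (B2),*
$$\lim_{n\to\infty}\ \inf_\Sigma\mathcal E_n(\Sigma)=\kappa:=\min\Big\{\gamma,\frac{1-\gamma}4\Big\},$$
*where the infimum is over all $n\times n$ correlation matrices.*

The next result shows that any first-order gain requires correlations approaching $\pm1$.

**Theorem 2.3.** *Under (B1) and (B2), for every fixed $r\in[0,1)$,*
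$$\lim_{n\to\infty}\ \inf_{\Sigma\text{ satisfying (B3)}}\mathcal E_n(\Sigma)=\lim_{n\to\infty}\mathcal E_n(I)=\gamma.$$

For the two binwidths of [16], we obtain the following consequence.

**Corollary 2.4.** *Assume (B2).*

(1) *If $b_n=C(\log n/n)^{1/3}$, then $\inf_\Sigma E_\Sigma\|f_n-f\|_\infty^2\ge cR_n^2$ for large $n$.*

(2) *If $f$ also has a bounded second derivative, then*
$$\frac{\inf_\Sigma E_\Sigma\|f_n-f\|_\infty^2}{E_I\|f_n-f\|_\infty^2}\longrightarrow\begin{cases}1,&b_n=Cn^{-1/5},\\[2pt] 1/2,&b_n=C(\log n/n)^{1/3}.\end{cases}$$

**Remark 2.5.** The lower bounds are in mean square. We do not claim the corresponding bounds in probability, and we do not treat $\gamma>1/3$.

## 3. Examples

**Example 3.1.** The Gaussian ARMA(1,1) processes of [16] satisfy (B3). By Theorem 2.3, no fixed choice of their parameters lowers the leading term of the mean square of (1.1) under (B1).

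**Example 3.2.** Let $1/5<\gamma\le1/3$, so that $\gamma/2\le\kappa=(1-\gamma)/4<\gamma$. Fix $0<\eta<(\gamma-\kappa)/2$ and put
$$h=bn^\eta,\qquad\delta=n^{-\kappa-\eta},\qquad\mathcal S=h\mathbb Z\cap[-\delta,\delta],\qquad M=|\mathcal S|,\qquad n_0=\lfloor n/M\rfloor.$$
For independent standard normal variables $W,U_1,\dots,U_{n_0}$, define
$$Z_{a,s}=\sqrt{1-s^2}\,U_a+sW,\qquad 1\le a\le n_0,\ s\in\mathcal S.\tag{3.1}$$
Complete the sample with fewer than $M$ further independent standard normal variables. Section 5.1 shows that $\limsup\mathcal E_n\le\kappa+2\eta$ for this array.

The idea is that the groups in (3.1) are almost arithmetic progressions with a common step. The fluctuations of the bin counts are then locally periodic, so only about $1/\delta$ of them are essentially different. The shared variable $W$ moves the conditional mean counts by about $N\delta^2$, which is harmless when $\delta\ll N^{-1/4}$. A gain also needs $\delta\gg b$, and the two requirements meet at $b=n^{-1/5}$.

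## 4. Lemmas

The first lemma follows from Bernstein's inequality $P(|\xi|>\sqrt{2Vx}+ax)\le2e^{-x}$ and a union bound.

**Lemma 4.1.** *Let each of $\xi_1,\dots,\xi_m$ be a sum of independent centered variables bounded by $a$, with $\operatorname{Var}\xi_j\le V$. Then*
$$\big\|\max_j|\xi_j|\big\|_2\le\sqrt{2V\log(2m)}+C\sqrt V+Ca\log(2m).$$

The second lemma adapts the interpolation method of Chatterjee [2] and Nourdin, Peccati and Viens [12], together with the second-order Poincaré idea of [3]. Let $\zeta$ be a standard Gaussian vector. We call $V=V(\zeta)$ a *Stein field* of $Y=Y(\zeta)$ if $E[Yu(\zeta)]=E\langle V,\nabla u(\zeta)\rangle$ for all Lipschitz $u$.

**Lemma 4.2.** *Let $m\ge3$. Let $Y_j,T_j$, $1\le j\le m$, be bounded centered functions of $\zeta$ having Stein fields, with each $T_j$ Lipschitz. Suppose that these fields and the gradients $\nabla T_j$ are $\Lambda$-Lipschitz and have $L^2$ norms at most $B$, where $\Lambda\le B$. Suppose also that, for some $s_j\ge1$,*
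$$|ET_jT_{j'}-1_{j=j'}|\le\alpha,\qquad|EY_jT_{j'}-s_j1_{j=j'}|\le\alpha.\tag{4.1}$$
*Put $\Delta=\alpha+\Lambda B\log m$, and let $g_1,\dots,g_m$ be independent standard normal variables. Then*
$$E\max_jY_j\ge E\max_jg_j-C\sqrt{\Delta\log m}.$$

*Proof.* We use the Gaussian inequality $\|u-Eu\|_p\le C\sqrt p\,\|\nabla u\|_p$ for $p\ge2$ [13]. Applied to the Euclidean norms of the fields and gradients, it bounds their $L^p$ norms by $C\sqrt pB$.

Let $\tau=\langle V,\nabla T_{j'}\rangle$, where $V$ is the field of $Y_j$ or of $T_j$. Then $E\tau$ is the corresponding covariance in (4.1). Also $|\nabla\tau|\le\Lambda(|V|+|\nabla T_{j'}|)$, so $\|\tau-E\tau\|_p\le Cp\Lambda B$. Taking $p=2\log m$ shows that the maximum of all $2m^2$ variables $|\tau-E\tau|$ has mean at most $C\Lambda B\log m$.

Let $\Psi(t)=\theta^{-1}\log\sum_je^{\theta t_j}\ge\max_jt_j$. The derivatives $\partial_j\Psi$ are probability weights, and
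$$\partial_{jj}\Psi\ge0,\qquad\sum_{j,j'}|\partial_{jj'}\Psi|\le2\theta,\qquad\sum_jt_j\partial_j\Psi\ge\Psi-\theta^{-1}\log m.$$
Using the Stein fields first of $Y_j$ and then of $T_j$, we get
$$\begin{aligned}E\max_jY_j\ge\sum_jEY_j\partial_j\Psi(T)&\ge\sum_jE\partial_{jj}\Psi(T)-C\theta\Delta\\&\ge\sum_jET_j\partial_j\Psi(T)-C\theta\Delta\ge E\Psi(T)-\frac{\log m}\theta-C\theta\Delta.\end{aligned}$$
Take $g$ independent of $\zeta$, and let $V_j$ be the field of $T_j$. Then
$$\frac d{dt}E\Psi(\sqrt t\,T+\sqrt{1-t}\,g)=\frac12\sum_{j,j'}E\big[(\langle V_j,\nabla T_{j'}\rangle-1_{j=j'})\,\partial_{jj'}\Psi\big]=O(\theta\Delta).$$
Thus $E\Psi(T)\ge E\max_jg_j-C\theta\Delta$. Choose $\theta=(\log m/\Delta)^{1/2}$. □

The remaining lemmas prepare the lower bound. They assume (B1), (B2) and $\mathcal E_n(\Sigma)\le1$.

Choose unit vectors $v_i\in\mathbb R^n$ with $\langle v_i,v_k\rangle=\rho_{ik}$, and write
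$$d_{ik}=(1-\rho_{ik}^2)^{1/2}\le|v_i-v_k|,\qquad e_{ik}=\frac b{b+d_{ik}}.$$
Let $J_j=\Phi^{-1}(F(I_j))$, so that $\nu_j=\sum_i1_{J_j}(Z_i)$ almost surely.

Fix $0<\eta<\min\{10^{-3},\kappa/30\}$. Take a nondegenerate compact interval on which $f\ge(1-\eta)\|f\|_\infty$ and whose image under $\Phi^{-1}\circ F$ avoids $0$ and $\pm1$. Let $\mathcal J$ index the bins inside it. Then $|\mathcal J|\asymp1/b$, and $|J_j|\asymp b$ for $j\in\mathcal J$. We denote the midpoint of $J_j$ by $z_j$, and an average over $\mathcal J$ or $\mathcal J^2$ by $\operatorname{av}$.

**Lemma 4.3.** *We have $\sum_{i,k}\rho_{ik}^2e_{ik}\le Cn\log n$.*

*Proof.* Fix $j\in\mathcal J$. The Hermite expansion gives
$$\operatorname{Cov}(1_{J_j}(Z_i),1_{J_j}(Z_k))=\Gamma(\rho_{ik}),\qquad\Gamma(\rho)=\sum_{q\ge1}c_q^2\rho^q.$$
Let $\Gamma_0$ be the even part of $\Gamma$. Since $\sum_{i,k}\rho_{ik}^q=|\sum_iv_i^{\otimes q}|^2\ge0$,
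$$\sum_{i,k}\Gamma_0(\rho_{ik})\le\operatorname{Var}\nu_j\le CN\log n.$$
We have $\Gamma_0(\rho)\ge c_2^2\rho^2$. Moreover, $|c_2|=2^{-1/2}|\int_{J_j}(z^2-1)\varphi(z)\,dz|\ge cb$, because the intervals stay away from $\pm1$.

Next let $\rho\ge0$, $d=(1-\rho^2)^{1/2}$ and $Z'=\rho Z+dg$, with $Z,g$ independent standard normal. Conditioning on $Z$ in the middle third of $J_j$ and using $1-\rho\le d^2$ gives $P(Z,Z'\in J_j)\ge cb^2/(b+d)$. Hence
$$\Gamma_0(\pm\rho)\ge cb^2/(b+d)-Cb^2.$$
Use this bound when $d$ is below a small constant, and the previous one otherwise. In both cases $\Gamma_0(\rho_{ik})\ge cb\rho_{ik}^2e_{ik}$. □

By Lemma 4.3, the set $L=\{i:\sum_k\rho_{ik}^2e_{ik}\le\log^2n\}$ has $(1-o(1))n$ elements. Since $e_{ik}\ge b/2$, the lemma also gives the operator norm bound
$$\Big\|\sum_iv_iv_i^{\mathsf T}\Big\|\le\Big(\sum_{i,k}\rho_{ik}^2\Big)^{1/2}\lessapprox nN^{-1/2}.\tag{4.2}$$
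For $i\in L$, with sums over the indices $k$ such that $|\rho_{ik}|\ge1/2$,
$$\sum_ke_{ik}\lessapprox1,\qquad\sum_k1\lessapprox b^{-1},\qquad\sum_k\min\{1,b/d_{ik}^2\}\lessapprox b^{-1/2}.\tag{4.3}$$
The last bound uses $\min\{1,b/d_{ik}^2\}\le2b^{-1/2}e_{ik}$. By the first bound, a ball of radius $\lessapprox b$ contains $v_i$ for only $\lessapprox1$ indices $i\in L$.

We now filter the counts. Fix a smooth even function $\beta$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Its inverse Fourier transform $\check\beta$ decreases rapidly. We may therefore choose $K=n^{o(1)}$ with $K\ge\log n$ and $\int_{|x|\ge K}|\check\beta|\le n^{-30}$. Put
$$\varepsilon=K^2b,\qquad\omega(\xi)=\beta(b\xi/K)-\beta(Kb\xi),\qquad\psi_j=\check\omega*1_{J_j},\qquad H_j=\sum_{i\in L}\psi_j(Z_i).$$
Then $0\le\omega\le1$, and $\omega$ is supported in $1/(Kb)\le|\xi|\le2K/b$. For $j\in\mathcal J$,
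$$\|\psi_j\|_\infty\le C,\qquad\|\psi_j\|_1\le Cb,\qquad\varepsilon\|\psi_j'\|_\infty+\varepsilon^2\|\psi_j''\|_\infty\lessapprox1,$$
and $\psi_j$ is negligible outside $[z_j-2\varepsilon,z_j+2\varepsilon]$. On the support of $\omega$ we have $\varepsilon|\xi|\ge\log n$. Fourier inversion therefore shows that, for $g$ standard normal,
$$E\psi_j(x+sg)\text{ and }E\psi_j'(x+sg)\text{ are negligible, uniformly in }x\text{ and }s\ge c\varepsilon.\tag{4.4}$$

Take independent standard Gaussian vectors $G,\zeta$ and represent the sample as
$$Z_i=x_i+\varepsilon\langle v_i,\zeta\rangle,\qquad x_i=\sqrt{1-\varepsilon^2}\,\langle v_i,G\rangle.$$
A subscript $G$ denotes conditioning on $G$. The next proof discards nonnegative off-diagonal Fourier terms, a device familiar from discrepancy theory [11].

**Lemma 4.4.** *Let $w_j=2\operatorname{Cov}_G(\nu_j,H_j)-\operatorname{Var}_GH_j$. Then $Ew_j\ge(1-o(1))np_j$ for $j\in\mathcal J$.*

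*Proof.* By (4.4), $Ew_j=2E\nu_jH_j-EH_j^2+o(1)$. Expand this over the pairs $(i,k)$ with $i\in L$.

A pair with $d_{ik}\ge\varepsilon$ contributes a negligible amount, by (4.4) applied conditionally on $Z_k$. So does a pair with $d_{ik}<\varepsilon$ and $\rho_{ik}<0$, because $\operatorname{Var}(Z_i+Z_k)\le2\varepsilon^2$ and $z_j$ stays away from $0$.

By (4.3), $\lessapprox n$ pairs remain. For each of them, $D=Z_i-Z_k$ is independent of $(Z_i+Z_k)/2$. The latter has density $\varphi(z_j)+O(\varepsilon)$ on $[z_j-2\varepsilon,z_j+2\varepsilon]$. Hence, for $u=1_{J_j}$ or $u=\psi_j$,
$$E\psi_j(Z_i)u(Z_k)=\varphi(z_j)\,E\int\psi_j(y+D)u(y)\,dy+O(\varepsilon b).$$
Summing over the remaining pairs and using Parseval's identity gives
$$Ew_j=\frac{\varphi(z_j)}{2\pi}\sum_{(i,k)}\int|\widehat{1_{J_j}}(\xi)|^2\big(2\omega(\xi)-1_{k\in L}\,\omega(\xi)^2\big)e^{-(1-\rho_{ik})\xi^2}d\xi+o(N).$$
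Every summand is nonnegative. Since $\omega=1$ on $2/(Kb)\le|\xi|\le K/b$, the pairs with $i=k$ contribute $(1-o(1))|L|\varphi(z_j)|J_j|=(1-o(1))np_j$. □

Fix $r_0\in[0.9,1)$, and write $i\sim k$ if $i,k\in L$ and $|\rho_{ik}|\ge r_0$. Define
$$S_j=\{k:|x_k-z_j|\le K\varepsilon\},\qquad A_j=\sum_{k\in S_j}v_kv_k^{\mathsf T},\qquad D_j=\sum_{i\in S_j}\deg_j(i)^2,$$
where $\deg_j(i)=\#\{k\in S_j:k\sim i\}$. The exponent $\kappa$ enters through part (3) of the following lemma, which counts nearly parallel chords of the sphere.

**Lemma 4.5.** *With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,*

(1) $E\operatorname{av}\|A_j\|_{HS}^2\lessapprox N$;

(2) $E\operatorname{av}D_j\lessapprox Nb^{-1/2}$;

(3) $E\operatorname{av}\operatorname{Cov}_G(H_j,H_{j'})^2\lessapprox N^2n^{-\kappa}$.

*Proof.* (1) Each index lies in $\lessapprox1$ of the sets $S_j$, and $P(|x_i-x_k|\le2K\varepsilon)\lessapprox e_{ik}$. Thus $E\sum_j\|A_j\|_{HS}^2\lessapprox\sum_{i,k}\rho_{ik}^2e_{ik}\lessapprox n$.

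(2) The triples counted by $D_j$ lie in $L$ and have pairwise absolute correlations at least $1/2$. Label such a triple so that $s=|v_i-v_k|$ and $u=|v_i-v_l|$ are the shortest and the middle side of its triangle. The vertices are on the unit sphere, so the circumradius is at most $1$ and the area is at least $su^2/4$. The probability that $x_i,x_k,x_l$ are within $2K\varepsilon$ of one another is therefore
$$\lessapprox\min\{1,\ b/u,\ b^2/(su^2)\}\le Ce_{ik}\min\{1,b/d_{il}^2\}.$$
The last inequality follows by treating $s\le b$ and $s>b$ separately. Summing with (4.3) gives $E\sum_jD_j\lessapprox nb^{-1/2}$.

(3) We have $H_j=\int_{J_j}\sum_{i\in L}\check\omega(Z_i-y)\,dy$. By (4.4), Cauchy–Schwarz on each $J_j\times J_{j'}$, and Plancherel's theorem,
$$\sum_{j,j'}\operatorname{Cov}_G(H_j,H_{j'})^2\le1+Cb^2\iint_{(\operatorname{supp}\omega)^2}\Big|\sum_{i,k\in L}E_Ge^{\mathrm i(\xi'Z_k-\xi Z_i)}\Big|^2d\xi\,d\xi'.$$
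With $a=\xi'v_k-\xi v_i$, a term of the inner sum equals $\exp(\mathrm i\sqrt{1-\varepsilon^2}\langle a,G\rangle-\varepsilon^2|a|^2/2)$. Since $|a|\ge|\xi'|d_{ik}$, it is negligible unless $i\sim k$.

Expand the square and take expectations. The term belonging to two vectors $a,a'$ is at most $1$, and it is negligible if $|a-a'|\ge K$. Substituting $t=\xi/\xi'$, we obtain
$$E\sum_{j,j'}\operatorname{Cov}_G(H_j,H_{j'})^2\lessapprox1+\int_{1/(2K^2)\le|t|\le2K^2}\mathcal N(t)\,dt.\tag{4.5}$$
Here $\mathcal N(t)$ counts the quadruples with $i\sim k$, $i'\sim k'$ and
$$|(v_k-tv_i)-(v_{k'}-tv_{i'})|\le\varepsilon.\tag{4.6}$$

First fix $i,k,i'$ and put $y=v_i-v_{i'}$. For each $t$, (4.6) confines $v_{k'}$ to a ball of radius $\varepsilon$, so there are $\lessapprox1$ choices of $k'$. Since $|v_k|=|v_{k'}|=1$, there is no choice at all unless
$$|t|\cdot\big|t|y|^2-2\langle v_k,y\rangle\big|\le3\varepsilon.$$
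The contribution of the triple $i,k,i'$ to the integral in (4.5) is thus
$$\lessapprox\min\{1,b/d_{ii'}^2\}.\tag{4.7}$$
Dividing (4.6) by $t$ and using the variable $1/t$ shows in the same way that a fixed triple $i,k,k'$ contributes $\lessapprox\min\{1,b/d_{kk'}^2\}$.

Next fix only $i,k$, and let $\Pi$ be the orthogonal projection onto the span of $v_i,v_k$. Suppose that $d_{ik}\ge2\varepsilon$. Since $|v_k-tv_i|\ge d_{ik}$, (4.6) gives $|\Pi v_{k'}|+2K^2|\Pi v_{i'}|\ge d_{ik}/2$. Hence $i'$ or $k'$ belongs to
$$B_{ik}=\{l:|\Pi v_l|\ge d_{ik}/(6K^2)\}.$$
By (4.2), $|B_{ik}|\lessapprox n\min\{1,N^{-1/2}d_{ik}^{-2}\}$. If $d_{ik}<2\varepsilon$, let $B_{ik}$ contain all indices. In both cases
$$b|B_{ik}|\lessapprox n\max\{b,N^{-1/4}\}\,e_{ik}\lessapprox n^{1-\kappa}e_{ik}.$$
Combining these bounds with (4.3) yields
$$\begin{aligned}\int\mathcal N(t)\,dt&\lessapprox\sum_{i\sim k}\sum_{l\in B_{ik}}\big(\min\{1,b/d_{il}^2\}+\min\{1,b/d_{kl}^2\}\big)\\&\lessapprox\sum_{i\sim k}\big(b|B_{ik}|+b^{-1/2}\big)\lessapprox n^{2-\kappa}+nb^{-3/2}\lessapprox n^{2-\kappa}.\end{aligned}$$
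Division by $|\mathcal J|^2\asymp b^{-2}$ proves (3). □

## 5. Proofs of main results

### 5.1. Proof of Theorem 2.2: the upper bound

Merge the bins of probability at most $1/n$ into at most $n+1$ groups, each of probability at most $2/n$. Call these groups and the remaining bins *cells*. There are at most $2n+1$ cells, and $\sup_j|\nu_j-np_j|$ exceeds the largest absolute centered cell count by at most $3$.

Put $\lambda=\log n$. A cell is *large* if its probability is at least $b/\lambda^2$, and *small* otherwise.

Let $\Sigma=I$. There are at most $\lambda^2/b$ large cells, and their counts have variance at most $\|f\|_\infty N$. The counts of small cells have variance at most $N/\lambda^2$. Applying Lemma 4.1 to the two families gives
$$\limsup\mathcal E_n(I)\le\gamma.\tag{5.1}$$
This is the required bound when $\gamma\le1/5$.

For $\gamma>1/5$ we use Example 3.2. Its parameters satisfy
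$$M\le n^{1/6},\qquad Mb\asymp\delta n^{-\eta},\qquad\delta^2\lessapprox n^{-2\eta}\min\{b,N^{-1/2}\}.\tag{5.2}$$
In particular $M\lambda=o(\sqrt N)$, so the leftover observations may be ignored. We may also assume $|W|\le\lambda$ and discard the groups with $|U_a|>\lambda$, because the exceptions have negligible probability.

Identify each cell with its image $J$ on the Gaussian scale, and let $p_J$ be its probability. Given $W$, its count is the sum of independent variables $\sum_aq_J(U_a)$, where
$$q_J(y)=1_{|y|\le\lambda}\,\#\{s\in\mathcal S:\sqrt{1-s^2}\,y+sW\in J\}.$$
Let $\mu_J$ and $V_J$ be the conditional mean and variance of this sum.

*Step 1: the means.* For $|z|\le2\lambda$, the conditional density of $Z_{a,s}$ is $\varphi(z)(1+sWz+O(\delta^2\lambda^4))$. The linear terms cancel because $\mathcal S$ is symmetric. Hence, by (5.2),
$$\mu_J=n_0Mp_J(1+O(\delta^2\lambda^4))+o(1)=np_J+o(\sqrt N).$$
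It suffices to bound the counts centered at $\mu_J$.

*Step 2: the variances.* Condition (B2) gives $f^2\le2L_0\min\{F,1-F\}$. Since $\min\{\Phi,1-\Phi\}\le C\varphi$, it follows that $(\Phi^{-1}\circ F)'\le C/f$ wherever $f>0$. A cell with $p_J\ge2L_0b^2$ is a single bin, on which $f\ge p_J/(2b)$. For such a cell,
$$p_J|J|\le Cb^2.\tag{5.3}$$
We claim that every cell satisfies
$$V_J\le\mu_J\|q_J\|_\infty\le2np_J+CN\min\{M,n^{-\eta}/|W|\}.\tag{5.4}$$
The bound $CNM$ always holds. It proves (5.4) when $|W|<4\delta\lambda$, since then $M|W|\le n^{-\eta}$ by (5.2). If $p_J<2L_0b^2$, the sharper bound $CNMb$ proves (5.4).

In the remaining case, for $|y|\le\lambda$, the points $\sqrt{1-s^2}\,y+sW$ are monotone in $s$ with gaps at least $h|W|/2$. Thus $q_J\le1+2|J|/(h|W|)$, and (5.3) gives (5.4).

Now $E\min\{M,n^{-\eta}/|W|\}\le Cn^{-\eta}\lambda$. By (5.4) and Lemma 4.1, the event $|W|<n^{-\eta/2}$ contributes $o(N)$ to the mean square of the largest deviation.

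Assume from now on that $|W|\ge n^{-\eta/2}$. Small cells then have $V_J\le3N/\lambda^2$, so their largest deviation has conditional $L^2$ norm $o(\sqrt N)$. Large cells lie in $[-\lambda,\lambda]$ and have $|J|\le Cb\lambda^2$ by (5.3). For them, $q_J\in\{0,1\}$ and $V_J\le(1+o(1))\|f\|_\infty N$.

*Step 3: periodicity.* Put $\theta=h|W|$. Write the left endpoint of a large cell as $k\theta+u$, with $k\in\mathbb Z$ and $0\le u<\theta$. Classify the large cells by the three integers
$$\lfloor k\lambda^4/M\rfloor,\qquad\lfloor u\lambda^2/b\rfloor,\qquad\lfloor|J|\lambda^2/b\rfloor.$$
The number of classes is $\lessapprox(M\theta)^{-1}(\theta/b)\asymp n^{\kappa+2\eta}$.

In $L^1[-\lambda,\lambda]$, the function $q_J$ is within $CM\delta^2\lambda$ of $\sum_{|i|\le(M-1)/2}1_{J+i\theta}$. Compare two such sums for cells $J,J'$ in one class. At most $2M/\lambda^4$ intervals are unmatched, and the endpoints of the matched intervals differ by at most $2b/\lambda^2$. Consequently
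$$\int|q_J-q_{J'}|^2=\int|q_J-q_{J'}|\le CMb/\lambda^2.$$
The difference of the two counts thus has conditional variance at most $CN/\lambda^2$.

Apply Lemma 4.1 to one representative of each class, and then to the differences between cells and their representatives. The largest deviation has conditional $L^2$ norm at most
$$(1+o(1))\sqrt{2\|f\|_\infty N(\kappa+2\eta)\log n},$$
uniformly in $n^{-\eta/2}\le|W|\le\lambda$. Hence $\limsup\mathcal E_n\le\kappa+2\eta$ for this array. Letting $\eta\downarrow0$ proves the upper bound.

### 5.2. Proof of Theorem 2.2: the lower bound

We may assume $\mathcal E_n(\Sigma)\le1$, and we use the notation of Section 4. Put $\Xi=E_G\sup_j(\nu_j-np_j)^2$, $\bar w=\operatorname{av}w_j$ and
$$N_*=N+\Xi+\operatorname{av}\|A_j\|_{HS}^2+b^{1/2}\operatorname{av}D_j+n^\kappa N^{-1}\operatorname{av}\operatorname{Cov}_G(H_j,H_{j'})^2.$$
Lemma 4.5 gives $EN_*\lessapprox N$. We shall prove that, for large $n$ and every value of $G$,
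$$\bar w\le2n^{-\eta}N_*+\frac{\Xi}{2(\kappa-21\eta)\log n}.\tag{5.5}$$
Taking expectations and using Lemma 4.4 then gives $\mathcal E_n(\Sigma)\ge(1-\eta)(\kappa-21\eta)-o(1)$. This suffices, because $\eta$ can be taken arbitrarily small.

Fix $G$ with $\bar w>2n^{-\eta}N_*$, and set $\sigma^2=\bar w-n^{-\eta}N_*\ge n^{-\eta}N_*$. All $L^2$ norms below are conditional on $G$, and all gradients are in $\zeta$.

*Step 1: bins with large variance.* We have $w_j\le\operatorname{Var}_G\nu_j\le N_*$. So at least a fraction $n^{-\eta}$ of the bins in $\mathcal J$ have $w_j\ge\sigma^2$. By Markov's inequality, we can retain at least $n^{-2\eta}|\mathcal J|$ of these bins such that
$$\|A_j\|_{HS}^2\le n^{2\eta}N_*,\qquad D_j\le n^{2\eta}N_*b^{-1/2},\tag{5.6}$$
and such that the numbers $E_G\nu_j-np_j$ are all nonnegative or all nonpositive.

For a retained bin, put $a_j=\operatorname{Var}_GH_j$ and $c_j=\operatorname{Cov}_G(\nu_j,H_j)$. From $\sigma^2+a_j\le2c_j\le2\sqrt{a_jN_*}$ we get
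$$c_j\ge\sigma\sqrt{a_j},\qquad a_j\ge n^{-2\eta}N_*/4.$$
Define
$$T_j^0=\frac{H_j-E_GH_j}{\sqrt{a_j}},\qquad Y_j^0=\frac{\nu_j-E_G\nu_j}\sigma.$$
Then $\|T_j^0\|_2=1$, $\|Y_j^0\|_2\le n^{\eta/2}$ and $s_j:=E_GY_j^0T_j^0\ge1$.

*Step 2: nearly uncorrelated bins.* We use Turán's theorem in the following form. If at most a fraction $\pi$ of the ordered pairs of vertices of a graph are equal or adjacent, then the graph has an independent set of size at least $1/\pi$.

A retained pair with $|E_GT_j^0T_{j'}^0|>n^{-4\eta}$ has $|\operatorname{Cov}_G(H_j,H_{j'})|\ge n^{-6\eta}N_*/4$. This includes the pairs with $j=j'$. Since $\operatorname{av}\operatorname{Cov}_G(H_j,H_{j'})^2\le n^{-\kappa}N_*^2$, such pairs form at most a fraction $16n^{16\eta-\kappa}$ of the retained pairs. Hence there is a set of at least $n^{\kappa-16\eta}/16$ bins on which $|E_GT_j^0T_{j'}^0|\le n^{-4\eta}$ for $j\ne j'$.

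Fix $j$ in this set, and suppose that $k$ of its elements $j'$ satisfy $|E_GY_j^0T_{j'}^0|>n^{-\eta}$. Testing $Y_j^0$ against a signed sum of these $T_{j'}^0$ gives
$$kn^{-\eta}\le n^{\eta/2}(k+k^2n^{-4\eta})^{1/2},$$
so $k\le2n^{3\eta}$. A second use of Turán's theorem selects $m=\lceil n^{\kappa-20\eta}\rceil$ bins on which $Y_j^0,T_j^0$ satisfy (4.1) with $\alpha=n^{-\eta}$.

*Step 3: averaging out large eigenvalues.* Restrict the sums defining $\nu_j$ and $H_j$ to indices in $S_j$, and center them again. This changes $Y_j^0$ and $T_j^0$ by $O(n^{-10})$ in $L^2$, so we keep the same notation.

Let $P$ be the orthogonal projection onto the span of all eigenvectors of the selected $A_j$ with eigenvalue above $n^{-1/100}\sqrt{N_*}$. Put $Q=I-P$. By (5.6),
$$\operatorname{rank}P\le n^{\kappa+1/50},\qquad\|QA_jQ\|\le n^{-1/100}\sqrt{N_*}.\tag{5.7}$$
Set $T_j=E_G[T_j^0\mid Q\zeta]$ and $Y_j=E_G[Y_j^0\mid Q\zeta]$.

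For $i,k\in L$, (4.4) shows that $\varepsilon^2E_G\psi_j'(Z_i)\psi_j'(Z_k)$ is negligible unless $i\sim k$. It is always $\lessapprox1$ in absolute value. Therefore, for every orthogonal projection $\Pi$,
$$E_G|\Pi\nabla H_j|^2\lessapprox1+\sum_{i\in S_j}\deg_j(i)|\Pi v_i|^2.$$
For $\Pi=I$ the sum is at most $C\|A_j\|_{HS}^2$, so $\|\nabla T_j^0\|_2\lessapprox n^{2\eta}$. For $\Pi=P$, two uses of Cauchy–Schwarz bound the sum by
$$\begin{aligned}D_j^{1/2}(\operatorname{tr}PA_j)^{1/2}&\le D_j^{1/2}(\operatorname{rank}P)^{1/4}\|A_j\|_{HS}^{1/2}\\&\le n^{2\eta}N_*\Big(\frac{n^{\kappa+1/50}}{Nb}\Big)^{1/4}\le n^{2\eta-1/40}N_*.\end{aligned}\tag{5.8}$$
Here we used $\kappa\le1/5$ and $Nb\ge n^{1/3-o(1)}$.

The Poincaré inequality in the variable $P\zeta$ now gives $\|T_j-T_j^0\|_2\lessapprox n^{2\eta-1/80}$. Since $E_GY_jT_{j'}=E_GY_j^0T_{j'}$, the variables $Y_j,T_j$ satisfy (4.1) with $\alpha=2n^{-\eta}$.

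*Step 4: Stein fields.* For bounded measurable $u$, Stein's equation $x\chi(x)-\chi'(x)=u(x)-Eu(g)$ has a bounded Lipschitz solution with $\|\chi'\|_\infty\le4\|u\|_\infty$ [4, Lemma 2.4]. By Gaussian integration by parts, a sum $Y=\sum_{k\in S_j}(u_k(\langle v_k,\zeta\rangle)-Eu_k(g))$ therefore has the Stein field
$$V=\sum_{k\in S_j}\chi_k(\langle v_k,\zeta\rangle)v_k.$$
This field is the gradient of a Lipschitz function $U$. The Poincaré inequality gives $\|V\|_2^2=E_G[YU]\le\|Y\|_2\|V\|_2$, so $\|V\|_2\le\|Y\|_2$.

On the range of $Q$, the variable $E_G[Y\mid Q\zeta]$ has the Stein field $QE_G[V\mid Q\zeta]$. Its Jacobian is an average of matrices $Q(\sum_k\chi_k'v_kv_k^{\mathsf T})Q$. Its Lipschitz constant is thus at most $4\max_k\|u_k\|_\infty\|QA_jQ\|$. In the same way, $\nabla T_j=QE_G[\nabla T_j^0\mid Q\zeta]$ has Lipschitz constant at most $\varepsilon^2\|\psi_j''\|_\infty\|QA_jQ\|/\sqrt{a_j}$.

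By (5.7), Lemma 4.2 applies with $\Lambda\lessapprox n^{\eta-1/100}$ and $B\lessapprox n^{2\eta}$, and hence with $\Delta\le3n^{-\eta}$. It applies equally to $(-Y_j,-T_j)$. Together with Jensen's inequality, it gives, for either fixed sign,
$$E_G\max_j(\pm Y_j^0)\ge E_G\max_j(\pm Y_j)\ge(1-o(1))\sqrt{2\log m}.$$
Undoing the restriction to $S_j$ changes the left side by $o(1)$. Choose the common sign of $E_G\nu_j-np_j$ from Step 1. Then
$$\sqrt\Xi\ge(1-o(1))\,\sigma\sqrt{2\log m}.$$
Thus $\Xi\ge2\sigma^2(\kappa-21\eta)\log n$ for large $n$. This proves (5.5) and Theorem 2.2. □

### 5.3. Proof of Theorem 2.3

The upper bound is (5.1). For the lower bound, choose $r_0>r$, so that $i\sim k$ forces $i=k$. Summing (4.7) then gives
$$\int\mathcal N(t)\,dt\lessapprox\sum_{i,i'}\min\{1,b/d_{ii'}^2\}\le n+Cn^2b.$$
Hence Lemma 4.5(3) holds with $\gamma$ in place of $\kappa$.

Repeat Section 5.2 with this replacement. The only step that uses an upper bound on $\kappa$ is (5.8). We now have $D_j\le|S_j|\le\|A_j\|_{HS}^2$, so that estimate becomes
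$$n^{2\eta}N_*\big(n^{\gamma+1/50}/N\big)^{1/4}\le n^{2\eta-1/40}N_*,$$
which holds for $\gamma\le1/3$. We conclude that $\mathcal E_n(\Sigma)\ge\gamma-o(1)$ uniformly under (B3), and in particular for $\Sigma=I$. □

### 5.4. Proof of Corollary 2.4

Since $\|Ef_n-f\|_\infty\le E\|f_n-f\|_\infty$, we have $E\|f_n-Ef_n\|_\infty^2\le4E\|f_n-f\|_\infty^2$. Part (1) follows from Theorem 2.2.

If $f''$ is bounded, then $\|Ef_n-f\|_\infty=O(b^2)$. This is $o((\log n/N)^{1/2})$ for both binwidths. By Theorems 2.2 and 2.3, the ratio in part (2) tends to $\kappa/\gamma$, which equals $1$ at $\gamma=1/5$ and $1/2$ at $\gamma=1/3$. □
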